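\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}

\title{How Many Gradients Can Scalar Queries Replace?\\ Tight Bounds for Subspace Search in Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function values and directional derivatives can be far cheaper to compute or transmit than gradients. We determine how many gradient evaluations they can save in unconstrained smooth convex minimization. We consider function classes given by a modulus of smoothness that is known up to rotation, and we allow any number of scalar queries that does not grow with the ambient dimension. For every such class, we characterize the number $\sS$ of gradients needed by deterministic methods up to an absolute constant. One subspace-search method attains it for all classes. We then show that, up to logarithmic factors, $\sS^2$ gradients always suffice without scalar queries. The exponent improves to $3/2$ for smoothness in a seminorm and to $1$ for smoothness in a quadratic form. All three exponents are sharp. In particular, there are classes of strongly convex functions with condition number $\kappa$ on which every gradient-only method, even a randomized one, needs $\widetilde\Omega(\kappa^{1/2})$ gradients to reduce the error by a constant factor, while subspace search needs only $\widetilde O(\kappa^{1/3})$.
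\end{abstract}
\noindent\textbf{Mathematical Subject Classifications}: 90C25, 90C60, 68Q25, 41A46

\section{Introduction}
Let $f:\R^d\to\R$ be convex and $L$-smooth, with a minimizer $x^*$ satisfying $\|x^*\|\le R$, and write $f_*=f(x^*)$. We look for an \emph{$\eps$-solution}, that is, a point $x$ with
\[
f(x)-f_*\le\eps .
\]
We set $\kappa:=LR^2/\eps$ and assume $\kappa\ge2$. Nesterov's fast gradient method (FGM) finds such a point with $O(\sqrt\kappa)$ gradients, which is optimal in high dimension \cite{NY83,N04}.

Zhou, Ma and Yang \cite{ZMY26} place FGM and its relatives in a framework, UGM, whose query point is an average $x=(\theta y+z)/(1+\theta)$ of a conservative iterate $y$ and an aggressive iterate $z$. Their variants UGM-II and UGM-III choose $\theta$ from one extra directional derivative per iteration. They observe that such a scalar is cheap. In softmax regression it can be computed from cached logits, and in a distributed computation it costs one number per worker. Their softmax experiments show speedups over FGM by factors between $1.37$ and $1.84$, while the rate they prove has the same order as that of FGM. This raises the question ``\textbf{How many gradients can cheap scalar information replace?}'' Three lines of work bear on it.
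\begin{itemize}
\item \textbf{Line and subspace search.} Searches over small subspaces appear in early accelerated methods \cite{NY83}, in SESOP \cite{NZ05} and in geometric descent \cite{BLS15}. The closest work to ours is by Drori and Taylor \cite{DT20}. They analyze the greedy method that minimizes $f$ over the span of all past gradients, and transfer its guarantees to methods with no search at all. For the Euclidean smooth and Lipschitz classes, searches therefore give no worst-case gain.
\item \textbf{Anisotropic smoothness.} Guzm\'an and Nemirovski \cite{GN15} prove lower bounds for non-Euclidean smoothness by local smoothing. Liu et al.\ \cite{LZX23} obtain rates that adapt to the Hessian spectrum, and \cite{MBGM26,LGD26} obtain faster rates when the domain and the smoothness norm are mismatched. These works do not treat scalar queries as a separate resource.
\item \textbf{Comparisons between oracles.} Kerger \cite{K26} separates function values alone from full first-order information. Karmarkar, O'Carroll and Sidford \cite{KOS25} improve on accelerated rates for matrix games by using matrix-vector products, an oracle that returns additional vectors.
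\end{itemize}
We know of no earlier smoothness class on which scalar queries were shown to reduce the number of gradients by a polynomial factor.

\subsection{The oracle model and contributions}
A \emph{modulus} is an even convex function $\omega:\R^n\to[0,\infty)$ such that
\[
\omega(h)\le\tfrac L2\|h\|^2,\qquad \omega(th)\le t^2\omega(h)\quad\text{for all }h\in\R^n,\ t\ge1 .
\]
Examples are squared seminorms, Huber functions of seminorms, and their sums and maxima. Write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. For $U\in\R^{n\times d}$ with $UU^\top=I$, a convex differentiable $f$ is \emph{$(\omega,U)$-smooth} if
\[
D_f(x+h,x)\le\omega(Uh)\qquad\text{for all }x,h\in\R^d .
\]
The class of $\omega$ consists of all functions that are $(\omega,U)$-smooth for some $U$ and have a minimizer of norm at most $R$. A method may know $\omega,R,\eps$ and $d$, but it is not given $U$.

A \emph{gradient query} at $x$ returns $(f(x),\nabla f(x))$. A \emph{scalar query} at $(x,h)$ returns $(f(x),\ip{\nabla f(x)}h)$. Since $d$ scalar queries reproduce a gradient, the scalar budget must not grow with $d$. We use three measures of complexity.
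\begin{itemize}
\item $\sS$ is the least $N$ for which there is a finite $Q$ with the following property. For every $d\ge n$, some deterministic method finds an $\eps$-solution on the whole class with at most $N$ gradient queries and $Q$ scalar queries.
\item $\sG$ is defined in the same way with $Q=0$.
\item $\sG_{\rm rand}\le\sG$ is its analogue for randomized methods that succeed with probability at least $2/3$.
\end{itemize}
Our answer is expressed through the sets
\[
K_\delta:=\{v\in\R^n:\ \ip vh\le\omega(h)+\delta\ \text{ for all }h\},\qquad\delta\ge0 .
\]
For a compact convex symmetric set $K$, define the \emph{orthogonal width}
\[
\tau_m(K):=\max\Big\{\min_{i}\|v_i\|:\ v_1,\dots,v_m\in K\text{ pairwise orthogonal}\Big\}.
\]
Let $\sT$ be the largest integer $m\ge1$ such that
\begin{equation}\label{eq:T}
\tau_m(K_{\eps/m})\ge\eps\sqrt m/R ,
\end{equation}
with $\sT=0$ if there is none. Our contributions are the following; see also Table~\ref{tab}.
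\begin{enumerate}
\item[(i)] For every modulus, $\lfloor\sT/100\rfloor\le\sS\le1024(\sT+1)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound is attained by a regularized, inexact version of the greedy method of \cite{DT20}. Its only inputs are its gradient budget, $L$, $R$ and $\eps$.
\item[(ii)] For every modulus, $\sS\le\sG=O((\sS+1)^2\log^2\kappa)$. The exponent $2$ improves to $3/2$ if $\omega$ is a squared seminorm and to $1$ if it is a quadratic form (Theorem~\ref{thm:gap}).
\item[(iii)] The exponents $2$ and $3/2$ are attained up to logarithmic factors, even against randomized gradient-only methods (Theorem~\ref{thm:sep}). The separation persists for strongly convex functions (Corollary~\ref{cor:sc}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Modulus & Gradients only & With scalar queries & Ref.\\
\midrule
$\frac L2\|h\|^2$, $n\ge\sqrt{2\kappa}$ & $\Theta(\kappa^{1/2})$ & $\Theta(\kappa^{1/2})$ & \cite{NY83,DT20}\\
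any quadratic form & $\widetilde O(\sT)$ & $\Theta(\sT)$ & Thms.~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:gap}\\
any squared seminorm & $\widetilde O(\sT^{3/2})$ & $\Theta(\sT)$ & same\\
any modulus & $\widetilde O(\sT^{2})$ & $\Theta(\sT)$ & same\\
\midrule
a squared seminorm $\omega_1$ & $\widetilde\Theta(\kappa^{1/2})$ & $\widetilde\Theta(\kappa^{1/3})$ & Thms.~\ref{thm:gap}, \ref{thm:sep}\\
a Huber modulus $\omega_2$ & $\widetilde\Theta(\kappa^{1/2})$ & $\widetilde\Theta(\kappa^{1/4})$ & same\\
\bottomrule
\end{tabular}
\caption{Number of gradient queries, for $\sT\ge100$. A tilde hides powers of $\log\kappa$.}
\label{tab}
\end{table}

\subsection{Preliminaries and notation}
The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $\|v\|_M^2=\ip v{Mv}$. Logarithms are natural, and all implicit constants are absolute. The sets $K_\delta$ are compact, convex and symmetric. They increase with $\delta$ and satisfy $K_\delta\subseteq\sqrt{2L\delta}\,\mathbb B$.

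\begin{lemma}\label{lem:K}
The following hold for every modulus.
\begin{enumerate}
\item[(a)] $tK_\delta\subseteq K_{t^2\delta}$ for $0<t\le1$.
\item[(b)] If $\delta>0$, $v\in K_\delta$ and $b=|\ip vh|$, then $\omega(h)\ge\frac14\min\{b^2/\delta,\,b\}$.
\item[(c)] If $f$ is $(\omega,U)$-smooth, then $\nabla f(x)-\nabla f(y)\in U^\top K_{D_f(x,y)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $v\in K_\delta$ we have $\ip{tv}h=t^2\ip v{h/t}\le t^2\omega(h/t)+t^2\delta\le\omega(h)+t^2\delta$.

(b) If $b\ge2\delta$, then $\omega(h)\ge b-\delta\ge b/2$. If $0<b<2\delta$, put $t=2\delta/b>1$. Then $2\delta\le\omega(th)+\delta\le t^2\omega(h)+\delta$, so $\omega(h)\ge b^2/(4\delta)$.

(c) For every $h$,
\[
f(y)+\ip{\nabla f(y)}{x-h-y}\le f(x-h)\le f(x)-\ip{\nabla f(x)}h+\omega(Uh).
\]
Hence $\ip{\nabla f(x)-\nabla f(y)}h\le\omega(Uh)+D_f(x,y)$. Taking $h\in\ker U$ shows that the gradient difference lies in the range of $U^\top$, and the claim follows.
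\end{proof}

Since $U^\top$ is an isometry, we identify $K_\delta$ with $U^\top K_\delta$ when proving upper bounds. Inequality \eqref{eq:T} remains true when $m$ decreases and, by (a), when $\eps$ decreases. Thus it holds exactly for $m\le\sT$, and $\sT$ is nonincreasing in $\eps$. Also $\sT\le\sqrt{2\kappa}$.

We use four published facts.
\begin{enumerate}
\item[(F1)] On a $\nu$-strongly convex, $L'$-smooth function, FGM multiplies the objective gap by at most $\zeta\in(0,1)$ in $O(\sqrt{L'/\nu}\log(2/\zeta))$ iterations \cite{N04}.
\item[(F2)] Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$. This is Gr\"unbaum's inequality; see \cite{LV07}.
\item[(F3)] For a centered Gaussian vector $(Y_i)$, we have $\Pr(|Y_i|\le1\ \forall i)\ge\prod_i\Pr(|Y_i|\le1)$ \cite{S67}.
\item[(F4)] For integers $1\le s\le p$ there is $B\in\R^{r\times p}$ with $s\le r=O(s\log 2p)$ such that $\frac12\|\alpha\|\le\|B\alpha\|\le\frac32\|\alpha\|$ whenever $\alpha$ has at most $s$ nonzero entries \cite{BDDW08}.
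\end{enumerate}

\section{Subspace search and the orthogonal width}
The following method requests a new gradient only after it has nearly minimized over the span of the old ones. Let $P_k$ denote the orthogonal projection onto $V_k$.

\begin{mdframed}
\textbf{Subspace search.} Given $N$, set $\nu=\eps/R^2$, $F=f+\frac\nu2\|\cdot\|^2$, $\eta^2=\nu\eps/(2N)$, $x^0=0$ and $V_0=\{0\}$. For $k=0,\dots,N-1$:
\begin{enumerate}
\item Obtain $g^k=\nabla F(x^k)$ by a gradient query, and set $V_{k+1}=V_k+\R g^k$.
\item Using scalar queries, find $x^{k+1}\in V_{k+1}$ with $F(x^{k+1})\le F(x^k)$ and $\|P_{k+1}\nabla F(x^{k+1})\|\le\eta$.
\end{enumerate}
Return $x^N$.
\end{mdframed}

For Step 2, it suffices to minimize $F$ on $V_{k+1}$ to accuracy $\eta^2/(2(L+\nu))=\eps/(4N(1+\kappa))$ and keep the better of the result and $x^k$. The starting gap is at most $\kappa\eps/2$, and a projected gradient costs at most $N$ scalar queries. By (F1), the method makes $O(N^2\sqrt\kappa\log(N\kappa))$ scalar queries in total. All of them lie in the span of the observed gradients.

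The analysis needs to turn almost orthogonal vectors into orthogonal ones without leaving $K$.

\begin{lemma}\label{lem:orth}
Let $K$ be compact, convex and symmetric, and let $u_1,\dots,u_m\in K$. Suppose $v_1,\dots,v_m$ are pairwise orthogonal, with $\|v_i\|\ge\rho>0$ and $\|u_i-v_i\|\le\rho/(12m)$. Then $\tau_m(K)\ge\rho/2$.
\end{lemma}
\begin{proof}
Normalize $\rho=1$, and divide each pair $(u_i,v_i)$ by $\|v_i\|$. The hypotheses are preserved. The Gram matrix of the $u_i$ is now $I+E$ with $|E_{ij}|\le1/(4m)$. Every principal submatrix of $E$ therefore has norm at most $1/4$ on both $\ell_1$ and $\ell_2$.

Let $u_i'=u_i-\sum_{j<i}a_ju_j$ be the $i$th Gram--Schmidt residual. The normal equations give $\|a\|_1\le\frac{1/4}{1-1/4}=\frac13$, so $\frac34u_i'\in K$. Since $I+E\succeq\frac34I$, we also have $\|u_i'\|^2\ge\frac34$. The vectors $\frac34u_i'$ are orthogonal and have norm at least $1/2$.
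\end{proof}

\begin{theorem}\label{thm:upper}
Let $m>\sT$ be an integer and $N=1024m$. Then subspace search returns an $\eps$-solution for every function in the class of $\omega$. In particular, $\sS\le1024(\sT+1)$.
\end{theorem}
\begin{proof}
Suppose $f(x^N)-f_*>\eps$, and put $e_k=F(x^k)-F(x^*)$. Since $F(x^*)\le f_*+\eps/2$, we have $e_0\ge\dots\ge e_N>\eps/2$. Let $t_k=\eps/(2e_k)\le1$. The vectors $\bar g^k=g^k-P_kg^k$, for $k<N$, are pairwise orthogonal.

\emph{Most gradients are long.} Strong convexity and $\bar g^k\perp x^k$ give
\[
-e_k\ge\ip{\bar g^k}{x^*}-\eta\|x^*-x^k\|+\tfrac\nu2\|x^*-x^k\|^2\ge\ip{\bar g^k}{x^*}-\frac{\eta^2}{2\nu}.
\]
As $\eta^2/(2\nu)=\eps/(4N)\le e_k/2$, we get $-\ip{\bar g^k}{x^*}\ge e_k/2$. Bessel's inequality now yields
\begin{equation}\label{eq:long}
\sum_{k<N}\|t_k\bar g^k\|^{-2}\le16R^2/\eps^2 .
\end{equation}

\emph{Most decreases are small.} Put $h^k=x^k-x^{k+1}\in V_{k+1}$. Then
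\[
e_k-e_{k+1}=D_f(x^k,x^{k+1})+\tfrac\nu2\|h^k\|^2+\ip{\nabla F(x^{k+1})}{h^k}.
\]
The last term is at least $-\eta\|h^k\|\ge-\frac\nu4\|h^k\|^2-\eta^2/\nu$. Hence
\begin{equation}\label{eq:delta}
\delta_k:=e_k-e_{k+1}+\frac{\eps}{2N}\ \ge\ D_f(x^k,x^{k+1})+\tfrac\nu4\|h^k\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:small}
\sum_{k<N}t_k^2\delta_k\le\frac{\eps^2}4\sum_{k<N}\Big(\frac1{e_{k+1}}-\frac1{e_k}\Big)+\frac\eps2\le\eps .
\end{equation}

\emph{Extracting orthogonal vectors.} Let $\rho=\eps\sqrt{N/128}/R$. By \eqref{eq:long}, at most $N/8$ indices have $\|t_k\bar g^k\|<\rho$. By \eqref{eq:small}, at most $N/8$ have $t_k^2\delta_k>8\eps/N$. Choose $m$ even indices $k\le N-2$ outside both sets, and define
\[
u_k=t_k\big(\nabla f(x^k)-\nabla f(x^{k+1})\big),\qquad v_k=t_k(\bar g^k-\bar g^{k+1}).
\]
The $v_k$ are pairwise orthogonal and have norm at least $\rho$. By \eqref{eq:delta} and Lemma~\ref{lem:K}(a),(c), we have $u_k\in K_{8\eps/N}\subseteq K_{\eps/m}$. Finally, \eqref{eq:delta} gives
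\[
\|u_k-v_k\|\le t_k\big(2\eta+\nu\|h^k\|\big)\le2\eta+2\sqrt{8\nu\eps/N}=\frac{5\sqrt2\,\eps}{R\sqrt N}=\frac{80\rho}N\le\frac\rho{12m}.
\]
Lemma~\ref{lem:orth} shows that $\tau_m(K_{\eps/m})\ge\rho/2\ge\eps\sqrt m/R$. This contradicts $m>\sT$.
\end{proof}

\section{A matching lower bound}
We combine the resisting oracle of \cite{NY83} with a smoothed maximum, in the spirit of \cite{GN15}. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:Phi}
For $m\ge1$ and $\delta>0$ there is a convex $C^2$ function $\Phi:\R^m\to[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] $\Phi(0)=0$ and $\Phi(u)\ge u_m-2m\delta$;
\item[(b)] $D_\Phi(u+h,u)\le2\min\{\|h\|_\infty^2/\delta,\ \|h\|_\infty\}$;
\item[(c)] if $u_k=u_{k+1}=\dots=u_m$, then $\partial_j\Phi(u)=0$ for all $j>k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
For every modulus, $\sS\ge\lfloor\sT/100\rfloor$.
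\end{theorem}
\begin{proof}
Let $m=\lfloor\sT/100\rfloor\ge1$, $\delta=\eps/\sT$ and $\rho=\eps\sqrt\sT/R$. By \eqref{eq:T}, there are orthogonal $v_1,\dots,v_m\in K_\delta$ of norm exactly $\rho$. For any $d\ge n$ and any orthonormal $q_1,\dots,q_m\in\R^d$, choose $U$ with $UU^\top=I$ and $U^\top v_i=\rho q_i$. Define
\[
f(x)=\tfrac18\Phi(u(x)),\qquad u_i(x)=10\eps-\rho\ip{q_i}x .
\]
By Lemmas~\ref{lem:Phi}(b) and~\ref{lem:K}(b), $f$ is $(\omega,U)$-smooth. It attains its minimum $0$ at $(10\eps/\rho)\sum_iq_i$, a point of norm $10R\sqrt{m/\sT}\le R$.

Consider a deterministic method with at most $m-1$ gradient queries and $Q$ scalar queries, and take $d\ge\max\{n,2Q+2m\}$. At the $k$th gradient query, choose $q_k$ orthogonal to $q_1,\dots,q_{k-1}$ and to all points and directions queried so far, including the current point. When the method returns $\hat x$, choose the remaining $q_i$ orthogonal to all of these vectors and to $\hat x$.

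The answers do not depend on vectors that are chosen later.
\begin{itemize}
\item At a scalar query $(x,h)$ made after $k$ gradient queries, $u_{k+1},\dots,u_m$ equal $10\eps$ on the whole line $x+\R h$. The answer thus depends only on $q_1,\dots,q_k$.
\item At the $k$th gradient query, $u_k=\dots=u_m=10\eps$. By Lemma~\ref{lem:Phi}(c), the answer again depends only on $q_1,\dots,q_k$.
\end{itemize}
Since $u_m(\hat x)=10\eps$, Lemma~\ref{lem:Phi}(a) gives $f(\hat x)\ge(10\eps-2m\delta)/8>\eps$.
\end{proof}

\section{Scalar queries save at most a square root}
We now remove the scalar queries altogether.

\begin{theorem}\label{thm:gap}
For every modulus, $\sG=O\big((\sS+1)^\gamma\log^2\kappa\big)$ with $\gamma=2$. One may take $\gamma=3/2$ if $\omega$ is a squared seminorm, and $\gamma=1$ if $\omega$ is a quadratic form.
\end{theorem}

The proof has two parts. A small orthogonal width forces $K_\delta$ to lie near a low-dimensional subspace, and a gradient-only method can exploit such a subspace without knowing it. The first part is a variant of Pietsch's comparison between Kolmogorov and Gelfand numbers \cite{P74}.

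\begin{lemma}\label{lem:width}
Every compact convex symmetric set $K$ lies within distance $2\sqrt m\,\tau_m(K)$ of a subspace of dimension less than $2m$.
\end{lemma}
\begin{proof}
We may assume that $K$ spans at least $2m$ dimensions. Choose $w_1,\dots,w_{2m}\in K$ spanning a parallelepiped of maximal volume. Let $\rho$ be the smallest distance from some $w_i$ to the span of the others. By maximality, all of $K$ lies within distance $\rho$ of that span.

The dual basis $(w_i^*)$ in $H=\operatorname{span}\{w_i\}$ satisfies $\|w_i^*\|\le1/\rho$. Averaging over $m$ orthonormal vectors shows that every subspace of $H$ of dimension at least $m$ contains a unit vector $h$ with $\sum_i\ip{w_i^*}h^2\le2/\rho^2$. Then $\sum_i|\ip{w_i^*}h|\le2\sqrt m/\rho$, so $\rho h/(2\sqrt m)\in K$. Apply this $m$ times, each time in the orthogonal complement in $H$ of the vectors already found. This gives $\tau_m(K)\ge\rho/(2\sqrt m)$.
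\end{proof}

The second part is an auxiliary method built from familiar ingredients. It keeps the UGM averaging step with $\theta=N-1$, takes $z$ to be a center of gravity, and alternates between descent and cuts as in \cite{AO17,BLS15}. A failed descent step produces a rank-one update, much as in \cite{KOS25}. Localization steps are also combined with accelerated steps in \cite{OOC26}. We state the method in units where $\eps=1$ and $R^2=N$, and write $\pi$ for the standard Gaussian measure.

\begin{mdframed}
\textbf{Gradient-only halving.} Start from $y$, with $M=I$ and $X=\R^d$. Repeat $6N$ times: let $z$ be the mean of $\pi$ conditioned on $X$, and set
\[
x=\frac{(N-1)y+z}N,\qquad g=\nabla f(x),\qquad b=1+N\big(f(x)-f(y)\big).
\]
Execute the first case that applies.
\begin{enumerate}
\item If $b\le1/2$, set $y\leftarrow x$ \emph{(descent)}.
\item If $\|g\|_{M^{-1}}\le b/2$, set $X\leftarrow X\cap\{\xi:\ip g{\xi-z}\le0\}$ \emph{(cut)}.
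\item Query $x'=x-\dfrac{2b}N\dfrac{M^{-1}g}{\|g\|_{M^{-1}}^2}$. If $f(x')\le f(x)-b/N$, set $y\leftarrow x'$ \emph{(descent)}. Otherwise let $u$ be $g-\nabla f(x')$ scaled so that $\|u\|_{M^{-1}}=1$, and set $M\leftarrow M+uu^\top$ \emph{(update)}.
\end{enumerate}
\end{mdframed}

\begin{lemma}\label{lem:halve}
Suppose that $K_{\eps/N}$ lies within distance $\eps\sqrt N/(16R)$ of a subspace $E$ with
\[
3\dim E\cdot\log(1+128\kappa)\le N .
\]
Given $y$ and $f(y)$ with $f(y)-f_*\le2\eps$, the method finds an $\eps$-solution with at most $12N$ gradient queries.
\end{lemma}
\begin{proof}
Rescale so that $\eps=1$ and $R^2=N$. Then $K_{1/N}$ lies within distance $1/16$ of $E$, and its elements have squared norm at most $2\kappa/N^2$. The value $f(y)$ never increases. Suppose that $f(y)-f_*>1$ throughout. We show that fewer than $6N$ iterations can occur, which is a contradiction.

\emph{Descents.} Each descent lowers $f(y)$ by at least $1/(2N)$, so there are fewer than $2N$.

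\emph{Updates.} Write $g'=\nabla f(x')$ and $\beta=\ip{g-g'}{x-x'}$. In an update, $\ip g{x-x'}=2b/N$ and $\ip{g'}{x-x'}\le f(x)-f(x')<b/N$. Hence $\beta>b/N>1/(2N)$. Since $D_f(x,x')\le\beta$, Lemma~\ref{lem:K}(a),(c) gives
\[
v:=\frac{g-g'}{2N\beta}\in K_{1/N}.
\]
We have $\ip v{x-x'}=1/(2N)$ and $\|x-x'\|_M=2b/(N\|g\|_{M^{-1}})<4/N$. So $\|v\|_{M^{-1}}>1/8$, and therefore $u\in8K_{1/N}$.

Each update doubles $\det M$. Suppose that $N$ updates occurred, and apply Fischer's determinant inequality to the blocks of $M$ on $E$ and $E^\perp$. Each $u$ has $\|u\|^2\le128\kappa/N^2$ and lies within distance $1/2$ of $E$, so
\[
2^N=\det M\le(1+128\kappa)^{\dim E}\,e^{N/4}\le e^{7N/12}<2^N .
\]
Thus there are fewer than $N$ updates, and the final matrix satisfies $\det M<2^N$.

\emph{Cuts.} From $z-x=(N-1)(x-y)$ and convexity,
\[
\ip g{z-x^*}\ge(N-1)\big(f(x)-f(y)\big)+f(x)-f_*>b .
\]
Suppose there are $J$ cuts, and let $a_1,\dots,a_J$ be the corresponding vectors $g/b$. The last inequality shows that they are nonzero and that the final set $X$ contains $x^*+Z$, where
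\[
Z=\{\zeta:\ |\ip{a_j}\zeta|\le1\text{ for all }j\}.
\]
Since $M$ only increases, $\|a_j\|_{M^{-1}}\le1/2$ for the final $M$. By (F3), $Z$ has probability at least $0.95^J$ under the Gaussian law with covariance $M^{-1}$. The density of this law is at most $(\det M)^{1/2}$ times that of $\pi$. Symmetry of $Z$ gives $\pi(x^*+Z)\ge e^{-\|x^*\|^2/2}\pi(Z)$. Combining these bounds with (F2), we obtain
\[
(1-1/e)^J\ge\pi(X)\ge e^{-N/2}\,2^{-N/2}\,0.95^J .
\]
Hence $1.5^J\le(2e)^{N/2}$, and $J<3N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $m=\sT+1$, so that $m\le100(\sS+1)$ by Theorem~\ref{thm:lower}. Put
\[
N=\big\lceil1024\,m^\gamma+6m\log(1+128\kappa)\big\rceil .
\]
For every $\eps'\ge\eps$ we have $\tau_m(K_{\eps'/m})<\eps'\sqrt m/R$. By Lemma~\ref{lem:width}, $K_{\eps'/m}$ lies within distance $2m\eps'/R$ of a subspace $E$ of dimension less than $2m$. We bound the distance of $K_{\eps'/N}$ from $E$ in the three cases.
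\begin{itemize}
\item In general, $K_{\eps'/N}\subseteq K_{\eps'/m}$, so the distance is at most $2m\eps'/R$.
\item For a squared seminorm, $K_{\eps'/N}=\sqrt{m/N}\,K_{\eps'/m}$, so it is at most $2m^{3/2}\eps'/(R\sqrt N)$.
\item For a quadratic form, $K_{\eps'/m}$ is an ellipsoid whose $m$th longest semiaxis is at most $\tau_m(K_{\eps'/m})$. Taking for $E$ the span of its $m-1$ longest axes gives the bound $m\eps'/(R\sqrt N)$.
\end{itemize}
In each case the distance is at most $\eps'\sqrt N/(16R)$, so Lemma~\ref{lem:halve} applies at accuracy $\eps'$. Start from $y=0$, where the gap is at most $\kappa\eps/2$. Apply the lemma with $\eps'=2^j\eps$ for $j=\lceil\log_2\kappa\rceil-1,\dots,0$. This takes $O(N\log\kappa)$ gradient queries.
\end{proof}

\section{Classes on which the savings are attained}
We construct the extremal classes from data vectors that have a low-dimensional common part and orthogonal individual parts. For integers $s\le p$, take $B\in\R^{r\times p}$ from (F4), let $\mathbf e_i$ be the standard basis of $\R^p$, and put $n=r+p$. Define
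\[
w_i=\tfrac12(B\mathbf e_i,\mathbf e_i)\in\R^n,\qquad W=\operatorname{conv}\{\pm w_i\},\qquad|h|_W=\max_i|\ip{w_i}h| .
\]
Since $\|w_i\|\le1$, we have $|h|_W\le\|h\|$. Consider the two moduli
\[
\omega_1(h)=\tfrac L2|h|_W^2,\qquad\omega_2(h)=H(|h|_W),\qquad
H(t)=\begin{cases}Lt^2/2,&t\le4/L,\\4t-8/L,&t>4/L.\end{cases}
\]
They satisfy
\begin{equation}\label{eq:huber}
\min\big\{\tfrac L2|h|_W^2,\ 2|h|_W\big\}\le\omega_2(h)\le\min\{\omega_1(h),\ 4|h|_W\}.
\end{equation}
For example, the log-sum-exp function $x\mapsto L^{-1}\log\sum_i\exp\big(L(\pm\ip{w_i}{Ux}-c_i)\big)$ is smooth with respect to both.

\begin{theorem}\label{thm:sep}
For every sufficiently large $\kappa$, there are classes with $LR^2/\eps=\kappa$ and
\[
\sG_{\rm rand}=\Omega\big(\sqrt{\kappa/\log\kappa}\big)
\]
such that, respectively,
\begin{enumerate}
\item[(i)] the modulus is a squared seminorm $\omega_1$, and $\sS=O(\kappa^{1/3}\log\kappa)$;
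\item[(ii)] the modulus is a Huber modulus $\omega_2$, and $\sS=O(\kappa^{1/4}\log\kappa)$.
\end{enumerate}
The lower bound holds even when $U$ is known.
\end{theorem}

We fix the normalization
\begin{equation}\label{eq:norm}
p=\max\{j\in\mathbb N:\ 100e\,j^2\log(j+1)\le\kappa\},\qquad\eps=1,\qquad R=10\sqrt p,\qquad L=\kappa/R^2 .
\end{equation}
Then $p=\Theta(\sqrt{\kappa/\log\kappa})$ and $L\ge e\,p\log(p+1)$. We assume $p\ge3$.

\subsection{With scalar queries, each gradient mixes many data vectors}
In a large orthogonal family, most vectors almost avoid the $r$ common directions. An element of $W$ that does so must spread its weight over many of the $w_i$, and is therefore short. This is the phenomenon behind Kashin's estimate for sections of the $\ell_1$ ball \cite{K77}.

\begin{lemma}\label{lem:spike}
If $m\ge25r$ and $\zeta\ge0$, then $\tau_m(U^\top W+\zeta\mathbb B)\le5/\sqrt s+10\zeta$.
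\end{lemma}
\begin{proof}
Let $\|\alpha\|_1\le1$. Split $\alpha$ into blocks $\alpha^0,\alpha^1,\dots$ of $s$ entries each, in order of decreasing magnitude. Then $\sum_{j\ge1}\|\alpha^j\|\le1/\sqrt s$. By (F4), $\frac12\|\alpha^0\|\le\|B\alpha\|+\frac32/\sqrt s$. Hence
\[
\|\alpha\|\le2\|B\alpha\|+4/\sqrt s .
\]
Let $P$ be the projection onto $U^\top(\R^r\times\{0\})$. Every $w\in U^\top W$ has the form $\frac12U^\top(B\alpha,\alpha)$ with $\|\alpha\|_1\le1$, so $\|w\|\le3\|Pw\|+2/\sqrt s$. Consequently, every $v\in U^\top W+\zeta\mathbb B$ satisfies
\[
\|v\|\le3\|Pv\|+2/\sqrt s+4\zeta .
\]
For nonzero orthogonal $v_1,\dots,v_m$ we have $\sum_j\|Pv_j\|^2/\|v_j\|^2\le r$. Some $j$ therefore has $\|Pv_j\|\le\|v_j\|/5$, and the claim follows.
\end{proof}

\subsection{Without scalar queries, each gradient exposes few data vectors}
Here we need a smoothed maximum that ignores all entries well below the largest one. The next lemma is proved in Appendix~\ref{app}.

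\begin{lemma}\label{lem:Psi}
Let $\delta=1/p$ and $\varrho=1+1/\log(p+1)$. For $u\in\R^{p+1}$, define
\[
\Psi(u)=\max\Big\{\sum_{i=0}^p\Big(\lambda_iu_i-\frac\delta\varrho\lambda_i^\varrho\Big):\ \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.
\]
Then $\Psi$ is convex and differentiable, its gradient is the unique maximizer $\lambda$, and:
\begin{enumerate}
\item[(a)] $\max_iu_i-\delta\le\Psi(u)\le\max_iu_i$;
\item[(b)] $D_\Psi(u+h,u)\le\min\{\frac12e\,p\log(p+1)\|h\|_\infty^2,\ 2\|h\|_\infty\}$;
\item[(c)] $\lambda_i=0$ whenever $u_i\le\max_ju_j-\delta$.
\end{enumerate}
\end{lemma}

Let $\sigma_1,\dots,\sigma_p$ be uniform signs and $\beta_1,\dots,\beta_p$ exponential variables of mean one, all independent. Define
\begin{equation}\label{eq:hard}
f(x)=\Psi\big(0,u_1(x),\dots,u_p(x)\big),\qquad u_i(x)=4-\beta_i+\sigma_i\ip{w_i}{Ux}.
\end{equation}
By Lemma~\ref{lem:Psi}(b) and \eqref{eq:huber}, $f$ is smooth with respect to both $\omega_1$ and $\omega_2$. The point $x^*=-10\,U^\top(0,\sigma)$ has norm $R$ and satisfies $u_i(x^*)\le-1$ for all $i\ge1$. By Lemma~\ref{lem:Psi}(a),(c), it is a minimizer and $-\delta\le f_*\le0$. The exponential offsets keep the largest pieces apart, as they do in the clustering method of \cite{MPX13}.

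\begin{lemma}\label{lem:rand}
If a randomized method makes $N\le p/40$ gradient queries to \eqref{eq:hard} and returns $\hat x$, then $f(\hat x)\ge2-\delta$ with probability greater than $1/3$.
\end{lemma}
\begin{proof}
Fix the random bits of the method. We strengthen the oracle as follows. All indices $1,\dots,p$ start out hidden. At a query $x$, let $\bar u$ be the largest $u_i(x)$ over hidden $i$, if any remain. The oracle reveals $(i,\sigma_i,\beta_i)$ for each hidden $i$ with $u_i(x)\ge\bar u-\delta$. By Lemma~\ref{lem:Psi}(c), $f(x)$ and $\nabla f(x)$ can be computed from the revealed pieces and the constant piece. So we may regard the method as interacting with this oracle.

\emph{Each query reveals at most two indices in expectation.} Condition on all signs and on the previous answers. This fixes the revealed $\beta_j$ and imposes a separate lower bound on each hidden $\beta_i$. By memorylessness, the hidden values $u_i(x)$ are independent, and each is a constant minus an exponential variable of mean one. Now condition also on the index and the value $\bar u$ of the largest one. Every other hidden value is still of this form, with a constant at most $\bar u$. It thus lies in $[\bar u-\delta,\bar u]$ with probability at most $1-e^{-\delta}\le\delta$. The expected number revealed is at most $1+p\delta=2$.

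It follows that some fixed index $i$ is revealed during the run with probability at most $2N/p\le1/20$.

\emph{An unrevealed piece is often large at the output.} Let $\hat x'$ be the output when piece $i$ is deleted from the strengthened oracle. It is independent of $(\sigma_i,\beta_i)$. Hence the event
\[
\beta_i\le2\quad\text{and}\quad\sigma_i\ip{w_i}{U\hat x'}\ge0
\]
has probability at least $(1-e^{-2})/2>0.43$. If $i$ is never revealed in the true run, the two runs coincide and $\hat x=\hat x'$. So $u_i(\hat x)\ge2$ with probability at least $0.43-0.05>1/3$. Lemma~\ref{lem:Psi}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Since $2-\delta-f_*>1$, Lemma~\ref{lem:rand} gives $\sG_{\rm rand}>p/40$ for both moduli and for any choice of $s$. By Theorem~\ref{thm:upper}, it remains to bound $\sT$.

(i) Take $s=\lceil\kappa^{1/3}\rceil$, which is at most $p$ for large $\kappa$. For $\omega_1$ we have $K_{\eps/m}=\sqrt{2L\eps/m}\,W$. By Lemma~\ref{lem:spike}, inequality \eqref{eq:T} fails when $m\ge25r$ and $m^2s>50\kappa$. Both conditions hold for $m=25r$, since $r\ge s$. Thus $\sT<25r=O(\kappa^{1/3}\log\kappa)$.

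(ii) Take $s=\lceil\sqrt p\,\rceil$. For $\omega_2$, \eqref{eq:huber} gives $K_{\eps/m}\subseteq4W$. So \eqref{eq:T} fails when $m\ge25r$ and $20/\sqrt s<\sqrt m/(10\sqrt p)$. Both conditions hold for $m=40001r$. Thus $\sT=O(\sqrt p\log p)=O(\kappa^{1/4}\log\kappa)$.
\end{proof}

\subsection{Strongly convex functions}
We return to the setting of \cite{ZMY26}. In this subsection, $\kappa=L/\mu$.

\begin{corollary}\label{cor:sc}
For every sufficiently large $\kappa$, there is a seminorm $|\cdot|_W\le\|\cdot\|$ with the following property. Consider the functions $F=f+\frac\mu2\|\cdot\|^2$, where $f$ is $(\frac L2|\cdot|_W^2,U)$-smooth for some $U$. These are $\mu$-strongly convex and $(L+\mu)$-smooth. Suppose a bound $\Delta\ge F(0)-\min F$ is given.
\begin{enumerate}
\item[(i)] Restarted subspace search reaches the gap $5^{-j}\Delta$ with $O(j\kappa^{1/3}\log\kappa)$ gradient queries and $\widetilde O(j\kappa^{7/6})$ scalar queries.
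\item[(ii)] Every randomized gradient-only method that reaches the gap $\Delta/5$ with probability at least $2/3$ on this class needs $\Omega(\sqrt{\kappa/\log\kappa})$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
Use the seminorm of Theorem~\ref{thm:sep}(i).

(i) Center the method at a point whose gap is at most $\Delta$, and take $R^2=2\Delta/\mu$ and $\eps=\Delta/5$. The function $F$ has the modulus $\omega'(h)=\frac L2|Uh|_W^2+\frac\mu2\|h\|^2$ on $\R^d$. By homogeneity, every $v$ in the associated set $K'_t$ satisfies
\[
\ip vh\le2\sqrt{t\,\omega'(h)}\le\sqrt{2Lt}\,|Uh|_W+\sqrt{2\mu t}\,\|h\| .
\]
Hence $K'_t\subseteq\sqrt{2Lt}\,U^\top W+\sqrt{2\mu t}\,\mathbb B$. By Lemma~\ref{lem:spike}, \eqref{eq:T} fails when $m\ge25r$ and $m>\sqrt{20}\,(5\sqrt{\kappa/s}+10)$. Since $\sqrt{\kappa/s}\le s\le r$, we may take $m=70r$. Apply Theorem~\ref{thm:upper} $j$ times.

(ii) After rescaling, we may assume \eqref{eq:norm} with $\mu=1/R^2$ and $\Delta=5$. Take $f$ from \eqref{eq:hard}. Then $F(0)\le4$ and $-\delta\le\min F\le F(x^*)\le1/2$, so the initial gap is at most $5$. Gradient queries to $F$ and to $f$ are equivalent. By Lemma~\ref{lem:rand}, after at most $p/40$ queries the gap is at least $3/2-\delta>1$ with probability greater than $1/3$.
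\end{proof}

\begin{remark}[The number of scalar queries]
A gradient query can answer a scalar query. Hence any method for the task in Corollary~\ref{cor:sc}(ii) makes $\Omega(\sqrt{\kappa/\log\kappa})$ queries of the two kinds together. UGM-II and UGM-III use one scalar query per gradient, so they need this many iterations. Reaching $\widetilde O(\kappa^{1/3})$ gradients requires $\widetilde\Omega(\kappa^{1/6})$ scalar queries per gradient on average.
\end{remark}

\section{Concluding remarks}
For every modulus of smoothness, the orthogonal width determines how many gradients a deterministic method needs when scalar queries are free, and subspace search is optimal up to a constant. Up to logarithmic factors, scalar queries save nothing on classes described by a single Hessian bound. On general classes they can reduce the number of gradients to its square root, but no further. In particular, the elimination of subspace searches in \cite{DT20} cannot be extended to all anisotropic smoothness classes without a polynomial loss.

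Three questions remain open.
\begin{enumerate}
\item[(i)] In Corollary~\ref{cor:sc}, the number of scalar queries needed alongside $\widetilde O(\kappa^{1/3})$ gradients lies between $\widetilde\Omega(\kappa^{1/2})$ and $\widetilde O(\kappa^{7/6})$. What is its order?
\item[(ii)] Theorem~\ref{thm:lower} concerns deterministic methods. Does it extend to randomized methods with scalar queries?
\item[(iii)] Subspace search stores all past gradients. Can a method that stores a bounded number of vectors, as UGM does, save a polynomial factor?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AO17} Z. Allen-Zhu and L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.
\bibitem{BDDW08} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28:253--263, 2008.
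\bibitem{BLS15} S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
\bibitem{DT20} Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.} 184:183--220, 2020.
\bibitem{GN15} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31:1--14, 2015.
\bibitem{KOS25} I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem{K77} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11:317--333, 1977.
\bibitem{K26} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
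\bibitem{LZX23} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem{LGD26} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30:307--358, 2007.
\bibitem{MBGM26} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem{MPX13} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem{NZ05} G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
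\bibitem{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OOC26} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem{P74} A. Pietsch. $s$-Numbers of operators in Banach spaces. \emph{Studia Math.} 51:201--223, 1974.
\bibitem{S67} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62:626--633, 1967.
\bibitem{ZMY26} D. Zhou, S. Ma and J. Yang. UGM: a unified framework and new perspectives for accelerated gradient methods in smooth and strongly convex optimization. arXiv:2608.27368, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the two smoothing lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
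Let $\phi(t)=0$ for $t\le0$, and $\phi(t)=t-2\delta+(2\delta+t)e^{-t/\delta}$ for $t\ge0$. For $t\ge0$,
\[
\phi'(t)=1-(1+t/\delta)e^{-t/\delta},\qquad\phi''(t)=(t/\delta^2)e^{-t/\delta}.
\]
Thus $\phi$ is $C^2$ on $\R$, with
\[
0\le\phi'\le1,\qquad0\le\phi''\le(1-\phi')/\delta,\qquad\phi(t)\ge\max\{0,t-2\delta\}.
\]
Put $u_0=0$ and $\Phi_m=u_m$. Define $\Phi_k=u_k+\phi(\Phi_{k+1}-u_k)$ for $k=m-1,\dots,0$, and let $\Phi=\Phi_0$. The map $(a,b)\mapsto a+\phi(b-a)$ is convex and nondecreasing in each argument, so every $\Phi_k$ is convex. Also $\Phi\ge0$, $\Phi(0)=0$ and $\Phi_k\ge\Phi_{k+1}-2\delta$, which proves (a).

Differentiate along a direction $h$ with $\|h\|_\infty\le1$, setting $h_0=0$. With $\phi'$ and $\phi''$ evaluated at $\Phi_{k+1}-u_k$,
\[
\Phi_k'=(1-\phi')h_k+\phi'\,\Phi_{k+1}',\qquad\Phi_k''=\phi''\,(\Phi_{k+1}'-h_k)^2+\phi'\,\Phi_{k+1}'' .
\]
Backward induction gives $|\Phi_k'|\le1$ and $\Phi_k''\le(1-\phi')\frac4\delta+\phi'\frac4\delta=\frac4\delta$. These two bounds imply (b).

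If $u_k=\dots=u_m$ and $k<m$, then $\Phi_{k+1}=u_k$. Since $\phi'(0)=0$, the derivative of $\Phi_k$ with respect to each later coordinate vanishes. These coordinates enter $\Phi$ only through $\Phi_k$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Psi}]
Note that $1<\varrho<2$. Let $\psi(\lambda)=\frac\delta\varrho\sum_i\lambda_i^\varrho$. On the simplex $0\le\psi\le\delta$, which gives (a).

At positive points of the simplex, concavity gives $\sum_i\lambda_i^{2-\varrho}\le(p+1)^{\varrho-1}=e$. By Cauchy--Schwarz,
\[
\ip\xi{\nabla^2\psi(\lambda)\xi}=\delta(\varrho-1)\sum_i\lambda_i^{\varrho-2}\xi_i^2\ge\frac{\|\xi\|_1^2}{e\,p\log(p+1)}.
\]
So $\psi$ is strongly convex on the simplex with respect to $\|\cdot\|_1$. By conjugate duality, $\Psi$ is differentiable, its gradient is the maximizer, and the first bound in (b) holds. The second bound follows from $\|\nabla\Psi\|_1=1$.

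If $\lambda_i>0$, optimality gives $u_i-\delta\lambda_i^{\varrho-1}\ge u_j-\delta\lambda_j^{\varrho-1}\ge u_j-\delta$ for every $j$. Hence $u_i>\max_ju_j-\delta$, which proves (c).
\end{proof}

\end{document}
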